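\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\ud{\,\textnormal{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{Contrast-independent low-rank approximation of elliptic problems
with spherical inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider diffusion coefficients which, up to a bounded factor, are constant
on the cells cut out by $r$ balls in $\R^d$, at most $p$ of which share a point.
On admissible pairs of domains, Green's function is shown to have degenerate
approximations of accuracy $\eps$ in the energy norm whose rank is of order
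$\log(2p)\,(|\log\eps|+(rp^{d-1})^{1/d})^{d-1}$. The constant does not depend on
the contrast, the radii or the gaps between the balls. In the $L^2$-norm the
contrast enters logarithmically. For $p\geq2$ and small $\eps$, the underlying
estimate of Kolmogorov widths is sharp up to the factor $\log(2p)$.
\end{abstract}

\section{Introduction}
Composites and porous media are often modelled by many balls whose
conductivities differ by orders of magnitude from that of the surrounding
material. The balls may touch or overlap. The cost of treating the operator
\[
\mathcal{L}=-\textnormal{div}\,A(x)\nabla
\]
by \textit{hierarchical matrices}~\cite{Ha99} is governed by the number $k$ of
terms needed in a degenerate approximation
\begin{equation}\label{eq:deg}
G(x,y)\approx G_k(x,y)=\sum_{i=1}^k u_i(x)v_i(y)
\end{equation}
of its Green's function on a pair of well-separated domains.

For measurable coefficients of contrast $\kappa$, Bebendorf and
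Hackbusch~\cite{BH03} achieved the accuracy $\eps$ with
$k\lesssim\kappa^{d/2}|\log\eps|^{d+1}$. The same local approximation problem
underlies the generalized finite elements of Babu\v{s}ka and Lipton~\cite{BL11}.
Ma~\cite{Ma26} lowered the exponent of the logarithm to $d$ and conjectured
$d-1$. The conjecture has recently been settled. Hauck, Ma and
Peterseim~\cite{HMP26}, who also credit an earlier proof by K.~Jin, obtain
\[
k\lesssim\bigl(\sqrt\kappa\,|\log\eps|\bigr)^{d-1}.
\]
All of these bounds grow like a power of $\kappa$.

Bebendorf~\cite{Be14} removed the contrast by measuring the error in a flux
norm, and he inferred that $\kappa$ enters the rank in the $L^2$-norm only
logarithmically. In the version cited here, this inference uses a lemma which
bounds a harmonic function on a domain by its norm on a subdomain. Harmonic
polynomials of growing degree contradict that lemma, and the logarithmic bound
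is false for general coefficients; see Example~\ref{ex:aniso}. The experiments
in~\cite{Be14}, however, show no deterioration at high contrast. They use $r$
balls in the unit cube of $\R^3$, and they vary both $r$ and the conductivities.
This suggests the question studied here: \emph{if only the number of balls is
known, how large can the rank be?}

Let no point lie in more than $p$ of the balls, let the coefficient be
comparable to a scalar function which is constant between the spheres, and set
\begin{equation}\label{eq:T}
T:=(rp^{d-1})^{1/d}.
\end{equation}
We prove that, on admissible pairs of domains and in the energy norm,
\begin{equation}\label{eq:main}
k\lesssim\log(2p)\,\bigl(|\log\eps|+T\bigr)^{d-1}
\end{equation}
for all conductivities, radii and positions. In three dimensions and for bounded
overlap this reads
\[
k\lesssim|\log\eps|^2+r^{2/3}.
\]
The inclusions thus add a term to the rank needed for the Laplacian, and they
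leave the exponential rate intact. For $p\geq2$ and small $\eps$ we also show
that the Kolmogorov widths of $\mathcal L$-harmonic functions, from which
\eqref{eq:main} is derived, admit no better bound, except possibly for the
factor $\log(2p)$. In the $L^2$-norm, \eqref{eq:main} holds with $\eps/\kappa$ in
place of~$\eps$. This recovers the logarithmic dependence stated in~\cite{Be14}
for the coefficients tested there.

For a fixed partition into Lipschitz subdomains, estimates that are independent
of the contrast can be derived from Poincar\'e inequalities on the subdomains;
see \cite{GE10,PS13} for weighted inequalities of this type. Their constants
depend on the shapes. The cells cut out by balls have cusps, thin curved sheets
and arbitrarily narrow throats, so these constants are not controlled by~$r$.
Our main observation is that the cells can be covered by few sets that are
convex in the sense of \emph{hyperbolic} geometry, and that all such sets
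satisfy the Euclidean Poincar\'e inequality with one constant. The number of
sets is controlled with tools from computational geometry \cite{APS93,AM94,dB00}.
To pass from the Poincar\'e inequality to the exponent $d-1$, we use the
determinant argument of Li and Wang~\cite{LW00} in the form given
in~\cite{HMP26}.

Sect.~\ref{sec:arr} fixes the class of coefficients and provides the
combinatorial tools. The weighted Poincar\'e inequality and the estimate of the
widths are proved in Sect.~\ref{sec:poin}. They are applied to Green's function
in Sect.~\ref{sec:green}. Sect.~\ref{sec:low} contains the lower bound, and the
inequality for hyperbolically convex sets is proved in the Appendix.

\section{Arrangements of balls}\label{sec:arr}
Let $d\geq2$, and let $1\leq p\leq r$ be integers. We consider a family of at
most $r$ open balls $B_i\subset\R^d$ such that no point lies in more than $p$ of
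them. The connected components of $\R^d\setminus\bigcup_i\partial B_i$ are
called \emph{cells}. A measurable symmetric coefficient $A$ is \emph{of class
$(r,p)$} if
\begin{equation}\label{eq:class}
\alpha(x)I\leq A(x)\leq\Lambda\,\alpha(x)I
\end{equation}
with a function $\alpha>0$ that is constant on each cell of such a family. Here
$\Lambda\geq1$ is fixed, whereas $\kappa:=\max\alpha/\min\alpha$ is unrestricted.
The test coefficients of~\cite{Be14} are of this form with $\Lambda=1$, whichever
ball determines the value on an overlap. Notice that $T\geq p$. Unless stated
otherwise, $c$ and $C$ denote positive constants that depend only on~$d$.

\subsection{Localization}
The following lemma reduces the family to groups of $O(p)$ balls. Similar
subdivisions are used for scenes of low density in~\cite{dB00}. Dyadic cubes are
taken half-open, and $s(Q)$ denotes the side length of $Q$.

\begin{lem}\label{lem:reg}
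Let $H\leq1$ be a power of two. Then $[0,1)^d$ can be partitioned into at most
$C(H^{-d}+r/p)$ regions with the following properties. Each region is a dyadic
cube of side at most $H$ from which at most $2^d$ dyadic subcubes have been
removed, and each region meets at most $Cp$ balls.
\end{lem}

\begin{proof}
A cube $Q$ meets at most $Cp$ balls of diameter larger than $s(Q)/2$. Indeed,
each of them contains a ball of diameter $s(Q)/2$ inside the concentric cube of
side $2s(Q)$, and these smaller balls overlap at most $p$ times.

Consider the dyadic cubes in $[0,1)^d$ of side at most $H$. Call $(B_i,Q')$ an
\emph{incidence} if $B_i$ meets $Q'$ and $s(Q')/2<\diam B_i\leq s(Q')$. There are
at most $2^dr$ incidences. An incidence $(B_i,Q')$ is \emph{free in $Q$} if
$Q'\subset Q$ and $Q'$ is not contained in a marked proper subcube of $Q$. We go
through the cubes in the order of increasing size, starting from the smallest
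size that occurs in an incidence, and mark $Q$ if at least $p$ incidences are
free in~$Q$. No incidence is free in two marked cubes. Hence, at most $2^dr/p$
cubes are marked.

Next, mark all cubes of side $H$. Finally, for any two marked cubes lying in the
same cube of side $H$, mark the smallest dyadic cube that contains both. This
closure under common ancestors at most doubles the number of marks.

For a marked cube $Q$, let $R_Q$ be $Q$ without its marked proper subcubes.
These regions partition $[0,1)^d$. By the last step, each of the $2^d$ children
of $Q$ contains at most one maximal marked proper subcube of $Q$.

Let a ball of diameter at most $s(Q)/2$ meet $R_Q$ in a point $x$. It has an
incidence with a cube $Q'\ni x$, and $Q'$ lies in no marked proper subcube
of~$Q$. So the incidence is free in an unmarked child of $Q$. There are fewer
than $2^dp$ such incidences, and the larger balls have been counted at the
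beginning.
\end{proof}

\subsection{Lifting}
Spheres and hyperplanes are zero sets of polynomials
\begin{equation}\label{eq:q}
q(x)=a|x|^2+b\cdot x+e .
\end{equation}
We have $q(x)=\hat q(\hat x)$, where $\hat x:=(x,|x|^2)$ and
$\hat q(z,s):=as+b\cdot z+e$ is affine on $\R^{d+1}$. Thus the spheres become
hyperplanes, and $\R^d$ becomes a paraboloid. We use the \emph{zone theorem} of
Aronov, Pellegrini and Sharir~\cite{APS93}: in an arrangement of $m\geq2$
hyperplanes in $\R^{d+1}$, the cells crossed by the boundary of a convex set have
$O(m^d\log m)$ faces in total. The following consequence is familiar from range
searching; cf.~\cite{AM94}.

\begin{lem}\label{lem:zone}
Let $m\geq2$ hyperplanes cut a box in $\R^{d+1}$ into open convex polytopes.
Those polytopes which meet the paraboloid can be dissected, up to a finite union
of pieces of hyperplanes, into at most $Cm^d\log m$ disjoint open simplices.
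\end{lem}

\begin{proof}
Add the hyperplanes that bound the box. In general position all polytopes are
simple, and the barycentric subdivision of a simple polytope has $(d+1)!$
simplices per vertex. So the zone theorem gives the assertion.

Otherwise, approximate the hyperplanes by hyperplanes in general position. Each
of the polytopes in question is the Hausdorff limit of a perturbed polytope that
meets the paraboloid. Along a subsequence, the number of simplices is constant
and their vertices converge. The non-degenerate limits form the required
dissection.
\end{proof}

\section{Weighted Poincar\'e inequalities and local approximation}\label{sec:poin}
An example in~\cite{Be14} shows that the Poincar\'e inequality with weight
$\alpha$ has no contrast-independent constant if only one mean value is
prescribed. We determine how many mean values are enough.

\subsection{Hyperbolically convex sets}
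The map
\[
\Phi(x):=\frac{2x}{1+|x|^2}
\]
takes the Poincar\'e model of hyperbolic space in the unit ball to the Klein
model. An open subset $U$ of a ball $B(z,\rho)$ is \emph{hyperbolically convex}
in this ball if $\Phi((U-z)/\rho)$ is convex. Such a set is connected, but it may
be thin and curved and may have cusps. Nevertheless, the following analogue of
the Poincar\'e inequality for convex domains~\cite{PW60} holds; see the Appendix
for the proof.

\begin{lem}\label{lem:hyp}
Let $U\neq\emptyset$ be hyperbolically convex in some ball. Then every
$u\in H^1(U)$ with $\int_Uu\ud x=0$ satisfies
\[
\norm{u}_{L^2(U)}\leq C\diam U\,\norm{\nabla u}_{L^2(U)}.
\]
\end{lem}

The next lemma is the link to arrangements of balls. Each vertex of a lifted
simplex that lies below the paraboloid provides a ball, and in this ball the
corresponding part of the cell is hyperbolically convex.

\begin{lem}\label{lem:cover}
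Let $Q\subset\R^d$ be a cube, and let $m\geq2$ spheres or hyperplanes be given.
There are at most $Cm^d\log m$ hyperbolically convex sets $U\subset Q$ which meet
none of these surfaces and cover $Q$ up to a null set. No point lies in more than
$d+2$ of them.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:zone} to the lifted surfaces and to a box $Q\times(-1,M)$
with $M>\sup_Q|x|^2$. For each of the resulting simplices $\Sigma$ put
$U_\Sigma:=\{x:\hat x\in\Sigma\}$. These sets are disjoint and avoid the given
surfaces. They cover $Q$ up to a null set, because a hyperplane meets the
paraboloid above a null set.

Fix $\Sigma$ and write its vertices as $w_j=(z_j,|z_j|^2-\tau_j)$,
$j=0,\dots,d+1$. Let $x\in U_\Sigma$, so that $\hat x=\sum_j\lambda_jw_j$ with
$\lambda_j>0$ and $\sum_j\lambda_j=1$. Then
\[
\sum_j\lambda_j\bigl(|x-z_j|^2-\tau_j\bigr)=|x|^2-2x\cdot x+|x|^2=0 .
\]
The brackets cannot all vanish, for then all $w_j$ would lie in the tangent plane
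of the paraboloid at $\hat x$. Hence, one of them is negative. (This averaging
argument is akin to Elekes' covering of a convex hull by balls~\cite{El86}.) It
follows that $U_\Sigma$ is the union of the at most $d+2$ sets
\[
U_{\Sigma,j}:=U_\Sigma\cap B(z_j,\sqrt{\tau_j}),\qquad\tau_j>0 .
\]

It remains to show that $U_{\Sigma,j}$ is hyperbolically convex in
$B(z_j,\sqrt{\tau_j})$. The set $U_\Sigma$ is described by $d+2$ inequalities
$q>0$ with $q$ as in~\eqref{eq:q}, and each of them satisfies $\hat q(w_j)\geq0$.
Substituting $x=z_j+\sqrt{\tau_j}\,\tilde x$ gives
$q=a'|\tilde x|^2+b'\cdot\tilde x+e'$, where
\[
e'-a'=q(z_j)-a\tau_j=\hat q(w_j)\geq0 .
\]
For $|\tilde x|<1$ and $y=\Phi(\tilde x)$ we have
$\sqrt{1-|y|^2}=(1-|\tilde x|^2)/(1+|\tilde x|^2)$, and therefore
\[
\frac{2q}{1+|\tilde x|^2}=(e'+a')+b'\cdot y+(e'-a')\sqrt{1-|y|^2}.
\]
The right-hand side is a concave function of $y$. So each inequality defines a
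convex subset of the Klein ball, and so does their intersection.
\end{proof}

\begin{thm}\label{thm:poin}
Let $0<h\leq1/T$. There is a family $\U$ of at most $C\log(2p)\,h^{-d}$ connected
open sets of diameter at most $h$ which cover $[0,1)^d$ up to a null set and meet
none of the spheres $\partial B_i$. It has the following property. Let $S$ be the
union of a subfamily $\U'\subset\U$, and let $\alpha>0$ be constant on each
member of $\U'$. Then
\begin{equation}\label{eq:wp}
\int_S\alpha\,u^2\ud x\leq Ch^2\int_S\alpha\,|\nabla u|^2\ud x
\end{equation}
for all $u\in H^1(S)$ whose mean value vanishes on each member of $\U'$.
\end{thm}

\begin{proof}
Choose a power of two $H$ with $ph/(2\sqrt d)<H\leq ph/\sqrt d$. Since $T\geq p$,
we have $H\leq1$. For each region $R\subset Q$ from Lemma~\ref{lem:reg}, where
$Q$ is the defining cube, apply Lemma~\ref{lem:cover} in $Q$ to
\begin{itemize}
\item[(i)] the boundaries of the balls that meet $R$,
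\item[(ii)] the hyperplanes that bound $Q$ and the removed subcubes,
\item[(iii)] the hyperplanes that divide $Q$ into $p^d$ congruent cubes.
\end{itemize}
These are at most $Cp$ surfaces. By (ii), each of the resulting sets lies either
in $R$ or in a removed subcube. We keep those in $R$. They meet no sphere by (i),
and their diameter is at most $\sqrt dH/p\leq h$ by (iii). Their total number is
at most
\[
C\bigl((ph)^{-d}+r/p\bigr)\,p^d\log(2p)=C\log(2p)\,(h^{-d}+T^d),
\]
and $T\leq1/h$. To obtain \eqref{eq:wp}, multiply the inequality of
Lemma~\ref{lem:hyp} for $U\in\U'$, squared, by the value of $\alpha$ on $U$ and
sum. No point is counted more than $d+2$ times.
\end{proof}

\subsection{Kolmogorov widths of $\mathcal L$-harmonic functions}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Functions in
$H^1_0(\Omega)$ are extended by zero. Let $K\subset\R^d$ be a bounded convex
domain and
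\begin{equation}\label{eq:KD}
D:=\{x\in\R^d:\dist(x,K)<\delta\},\qquad\text{where }\diam K\leq\eta\delta .
\end{equation}
We write
\[
a(u,v):=\int_D\nabla v^TA\nabla u\ud x,\qquad
\norm{u}_{A,S}:=\norm{A^{1/2}\nabla u}_{L^2(S)} .
\]
The space $X(D)$ consists of all $u$ in the $H^1(D)$-closure of
$H^1_0(\Omega)|_D$ that satisfy $a(u,\varphi)=0$ for all
$\varphi\in H^1_0(D\cap\Omega)$.

Let $u\in X(D)$, and let $\xi$ be Lipschitz with compact support in $D$. Testing
with $\xi^2u$ gives the weighted Caccioppoli inequality used in~\cite{Be14},
\begin{equation}\label{eq:cacc}
\norm{\xi u}_{A,D}^2=\int_Du^2\,\nabla\xi^TA\nabla\xi\ud x
\leq\Lambda\int_D\alpha\,u^2|\nabla\xi|^2\ud x .
\end{equation}

\begin{thm}\label{thm:width}
Let $A$ be of class $(r,p)$, and let $K,D$ be as in~\eqref{eq:KD}. For
$0<\eps\leq1/2$ there is a subspace $X_k\subset X(D)$ of dimension
\[
k\leq c_{\eta}\log(2p)\,\bigl(|\log\eps|+T\bigr)^{d-1}
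\]
such that
\begin{equation}\label{eq:width}
\inf_{v\in X_k}\norm{u-v}_{A,K}\leq\eps\norm{u}_{A,D}
\quad\text{for all }u\in X(D).
\end{equation}
The constant $c_\eta$ depends only on $d$, $\eta$ and $\Lambda$. Only the balls
that meet $D$ have to be counted in $r$.
\end{thm}

\begin{proof}
After a similarity transformation, $\delta=1/(\eta+2)$ and $D\subset[0,1)^d$. Set
\[
\ell:=\lceil3|\log\eps|+T\rceil,\qquad h:=\theta\delta/\ell,
\]
where $0<\theta<1/3$ will be chosen depending on $d$ and $\Lambda$. Then
$2^{-\ell}\leq\eps^2$ and $h\leq1/T$. Apply Theorem~\ref{thm:poin} to the balls
that meet $D$, and let $N\leq C\log(2p)\,h^{-d}$ be the size of $\U$. A member of
$\U$ that is contained in $D$ is connected and meets no sphere. Hence, $\alpha$
is constant on it.

Let $K_0:=K$, and for $j=1,\dots,\ell$ let
\[
K_j:=\{x:\dist(x,K)<j\delta/\ell\},\qquad
S_j:=\{x:j-\tfrac23<\tfrac\ell\delta\dist(x,K)<j-\tfrac13\}.
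\]
Denote by $\U_j$ the members of $\U$ that meet $S_j$, and by $N_j$ their number.
They lie in $K_j\setminus K_{j-1}$, which shows that $\sum_jN_j\leq N$.

Choose $\xi$ with compact support in $D$ such that $\xi=1$ on $K_{j-1}$,
$|\nabla\xi|\leq3\ell/\delta$, and $\nabla\xi=0$ almost everywhere outside $S_j$.
If $u\in X(D)$ has vanishing mean on each member of $\U_j$, then \eqref{eq:cacc}
and \eqref{eq:wp} yield
\begin{equation}\label{eq:step}
\norm{u}_{A,K_{j-1}}^2
\leq\frac{9\Lambda\ell^2}{\delta^2}\int_{S_j}\alpha\,u^2\ud x
\leq C\Lambda\theta^2\norm{u}_{A,K_j}^2\leq\frac14\norm{u}^2_{A,K_j}.
\end{equation}
The last inequality fixes $\theta$.

We now compare determinants as in \cite{LW00,HMP26}. Put
$n:=\lceil2N/\ell\rceil$. Suppose that $F\subset X(D)$ has dimension $n$ and that
$\norm{u}_{A,K}>\eps\norm{u}_{A,D}$ for all $0\neq u\in F$. Let $E_j$ be the Gram
matrix of $\norm{\cdot}^2_{A,K_j}$ in a fixed basis of $F$. It is positive
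definite. All eigenvalues of $E_j^{-1}E_{j-1}$ are at most~$1$. By
\eqref{eq:step} and the min-max principle, at least $n-N_j$ of them are at most
$1/4$. This leads to the contradiction
\[
\eps^{2n}<\frac{\det E_0}{\det E_\ell}
=\prod_{j=1}^\ell\frac{\det E_{j-1}}{\det E_j}
\leq4^{-(n\ell-N)}\leq2^{-n\ell}\leq\eps^{2n}.
\]

The space $\{A^{1/2}\nabla u:u\in X(D)\}$ is closed in $L^2(D)^d$, because
$X(D)+\R$ is closed in $H^1(D)$ and $D$ is convex. On this Hilbert space the form
$f\mapsto\int_K|f|^2\ud x$ defines a self-adjoint operator with spectrum in
$[0,1]$. By the above, its spectral subspace for $(\eps^2,1]$ has dimension
$k<n$. Let $X_k$ be spanned by preimages of a basis of this subspace. Orthogonal
projection gives \eqref{eq:width}, and
\[
k\leq2N/\ell\leq C\log(2p)\,(\theta\delta)^{-d}\,\ell^{d-1}. \qedhere
\]
\end{proof}

\section{Degenerate approximation of Green's function}\label{sec:green}
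Let $G$ be Green's function for $\mathcal L$ in $\Omega$ with homogeneous
Dirichlet conditions; see~\cite{GW82} for $d\geq3$ and \cite{DM95} for $d=2$. We
only need that $G(x,\cdot)$ belongs to $X(D)$ if $x\notin\overline D$. The
domains in the next theorem satisfy the usual geometric admissibility condition,
so they are chosen without regard to the balls.

\begin{thm}\label{thm:green}
Let $A$ be of class $(r,p)$. Let $D_1,D_2\subset\Omega$ be domains such that
$D_2$ is convex and $\eta\dist(D_1,D_2)\geq\diam D_2$, and set
\[
\hat D_2:=\{y\in\Omega:2\eta\dist(y,D_2)<\diam D_2\}.
\]
For $0<\eps\leq1/2$ the following holds with $c_\eta$ depending only on $d$,
$\eta$ and $\Lambda$.
\begin{itemize}
\item[(i)] There is an approximation \eqref{eq:deg} with
$k\leq c_\eta\log(2p)(|\log\eps|+T)^{d-1}$ such that
\[
\norm{G(x,\cdot)-G_k(x,\cdot)}_{A,D_2}\leq\eps\norm{G(x,\cdot)}_{A,\hat D_2}
\quad\text{for all }x\in D_1 .
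\]
\item[(ii)] There is an approximation \eqref{eq:deg} with
$k\leq c_\eta\log(2p)(\log(\kappa/\eps)+T)^{d-1}$ such that
\[
\norm{G(x,\cdot)-G_k(x,\cdot)}_{L^2(D_2)}\leq\eps\norm{G(x,\cdot)}_{L^2(\hat D_2)}
\quad\text{for all }x\in D_1 .
\]
\end{itemize}
\end{thm}

\begin{proof}
Let $K:=D_2$ and $\delta:=\diam D_2/(2\eta)$, and let $D$ be the
$\delta$-neighborhood of $K$. Then $D\cap\Omega=\hat D_2$, and
$g:=G(x,\cdot)\in X(D)$ for $x\in D_1$. For (i), let $v_1,\dots,v_k$ be a basis of
the space from Theorem~\ref{thm:width}. Take for $u_i(x)$ the coefficients of the
approximation to $g$.

For (ii), apply Theorem~\ref{thm:width} with accuracy $\eps'$ on the
$\delta/2$-neighborhood $D'$ of $K$, and add the constants to the resulting
space. Let $v$ be the approximation to $g$. The Poincar\'e inequality on the
convex set $K$ gives a constant $\mu$ with
\[
\norm{g-v-\mu}_{L^2(K)}
\leq\frac{2\eta\delta}{\sqrt{\min\alpha}}\,\norm{g-v}_{A,K}
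\leq\frac{2\eta\delta\,\eps'}{\sqrt{\min\alpha}}\,\norm{g}_{A,D'}
\leq C\eta\sqrt{\Lambda\kappa}\,\eps'\norm{g}_{L^2(D)} ,
\]
where the last step uses \eqref{eq:cacc}. It remains to choose
$\eps':=\eps/\max\{1,C\eta\sqrt{\Lambda\kappa}\}$.
\end{proof}

\begin{rem}
On average, the number of balls affects only the coarse levels of a cluster tree.
Let a level consist of $n$ congruent cubes $K$ of a grid, with $\delta$
comparable to their side. Each of the neighborhoods $D$ meets $O(p)$ balls of
diameter larger than $\delta$, and each smaller ball meets $O(1)$ neighborhoods.
So $D$ meets $O(p+r/n)$ balls on average. By concavity, the mean of the $n$
dimensions in Theorem~\ref{thm:width} is of order at most
\[
\log(2p)\,\bigl(|\log\eps|+p+Tn^{-1/d}\bigr)^{d-1}.
\]
\end{rem}

Without an assumption on the structure of $A$, the contrast does not enter
logarithmically.

\begin{example}\label{ex:aniso}
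Let $\Omega=(0,\pi)^d$ and $A=\textnormal{diag}(1,\kappa^{-1},\dots,\kappa^{-1})$.
Take $D_1=\{x\in\Omega:x_1<1\}$, $D_2=\{y\in\Omega:y_1>2\}$ and $\eta=\diam D_2$,
so that $\hat D_2=\{y\in\Omega:y_1>3/2\}$. Expand in sines with respect to the
last $d-1$ variables. On $D_1\times\hat D_2$, the operator with kernel $G$
becomes the orthogonal sum of the rank-one operators with kernels
\[
\frac{\sinh(\omega x_1)\,\sinh(\omega(\pi-y_1))}{\omega\sinh(\omega\pi)},
\qquad\omega=\frac{|j|}{\sqrt\kappa},\quad j\in\N^{d-1}.
\]
They are bounded and decay exponentially in $\omega$. Hence,
$\norm{G}^2_{L^2(D_1\times\hat D_2)}\leq C\kappa^{(d-1)/2}$. For large $\kappa$,
the indices with $\omega\leq1$ contribute at least $c\kappa^{(d-1)/2}$ singular
values larger than $c$ on $D_1\times D_2$. Thus the $L^2$-estimate in
Theorem~\ref{thm:green}(ii), for a fixed small $\eps$, requires
$k\geq c\kappa^{(d-1)/2}$.
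\end{example}

\section{Lower bounds}\label{sec:low}
The term $T^{d-1}$ is the number of parallel conducting wires that can be built
from the cells. It cannot be avoided.

\begin{thm}\label{thm:low}
Let $K=(-1,1)^d$, $\delta=1$ and $\overline D\subset\Omega$. There is
$\eps_0=\eps_0(d)>0$ such that the following holds for all $2\leq p\leq r$ and
$0<\eps\leq\eps_0$. There is a coefficient $A=\alpha I$ of class $(r,p)$, with at
most two values and contrast at most $CT^2$, for which every space $X_k$
satisfying \eqref{eq:width} has dimension
\[
k\geq c\,\bigl(|\log\eps|+T\bigr)^{d-1}.
\]
\end{thm}

\begin{proof}
Suppose that $\norm{u}_{A,K}>\eps\norm{u}_{A,D}$ for all $u\neq0$ in a subspace
$F\subset X(D)$. Then $k\geq\dim F$. Otherwise some $0\neq u\in F$ would be
orthogonal to $X_k$ in the energy on $K$, contrary to \eqref{eq:width}.

For $\alpha=1$, let $F$ be spanned by the homogeneous harmonic polynomials of
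degrees $1,\dots,m$. Their gradients are orthogonal on balls about the origin if
the degrees differ. Since $B(0,1)\subset K$ and $D\subset B(0,2\sqrt d)$, we get
$\norm{u}_{A,K}\geq(2\sqrt d)^{-m-d}\norm{u}_{A,D}$ on $F$. As
$\dim F\geq cm^{d-1}$, it follows that $k\geq c|\log\eps|^{d-1}$. It therefore
suffices to find a second coefficient with $k\geq cT^{d-1}$, and we may assume
that $T$ is large.

Write $x=(x_1,x')$. For some $h\leq1/8$ with $c/T\leq h\leq C/T$, we construct
unions of cells $W_z$, indexed by $z\in10h\Z^{d-1}\cap(-\frac12,\frac12)^{d-1}$,
such that, up to null sets,
\begin{equation}\label{eq:tube}
\{x:|x_1|<2,\ |x'-z|<h/2\}\subset W_z\subset\{x:|x'-z|_\infty<2h\}.
\end{equation}

Let first $p\leq p_0$, with a constant $p_0=p_0(d)$ specified below. Take for
$W_z$ the union of the balls of radius $h$ centered at $(t,z)$,
$t\in h\Z\cap[-3,3]$. No point lies in more than two of them. There are at most
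$r$ balls if $h=Cr^{-1/d}$.

For larger $p$, let $\rho:=(p/r)^{1/d}\leq1$, let $\nu\geq4$ be an integer, and
put $h:=4\rho/\nu$. Consider all balls of radius $8d\rho$ that meet $[-4,4]^d$
and whose center has one coordinate in $(\rho/\nu)\Z$ and the others in
$\rho\Z$. Their number is at most $C_0\nu\rho^{-d}$, and their overlap is at most
$C_0\nu$, with $C_0=C_0(d)$. So $\nu:=\lfloor p/C_0\rfloor$ is an admissible
choice for $p>p_0:=4C_0$.

We claim that one of these spheres separates any $x\in[-3,3]^d$ from any $y$ with
$|x-y|_\infty=h$. By symmetry, let $|x_1-y_1|=h$. Choose $\zeta\in\rho\Z^{d-1}$
with $|x'-\zeta|_\infty\leq\rho/2$, and set
$f(x'):=((8d\rho)^2-|x'-\zeta|^2)^{1/2}$. On the segment $[x',y']$ we have
$f\geq7d\rho$ and $|\nabla f|\leq1/(4\sqrt d)$. Hence, $x_1+f(x')$ and
$y_1+f(y')$ differ by at least $3h/4=3\rho/\nu$. Some $t\in(\rho/\nu)\Z$ lies
strictly between them, and the sphere centered at $(t,\zeta)$ separates $x$
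from~$y$.

Since cells are connected, a cell containing $x\in[-3,3]^d$ lies within
$|\cdot|_\infty$-distance $h$ of~$x$. So \eqref{eq:tube} holds if $W_z$ is the
union of the cells that meet the tube on its left-hand side.

In both cases, let $\alpha=\kappa$ on the sets $W_z$ and $\alpha=1$ elsewhere.
Choose $0\leq\phi_z\leq1$ with $|\nabla\phi_z|\leq C/h$ such that $\phi_z(x')=1$
for $|x'-z|_\infty\leq2h$ and $\phi_z(x')=0$ for $|x'-z|_\infty\geq4h$. For a
vector $\gamma=(\gamma_z)$ define
\[
g(x):=\max\{-1,\min\{x_1,1\}\}\sum_z\gamma_z\phi_z(x'),
\]
and let $u\in X(D)$ satisfy $u-g\in H_0^1(D)$. At the ends of the tube in $W_z$
we have $u=\pm\gamma_z$. Integration along the tubes yields
\[
\norm{u}^2_{A,D}\geq c\kappa h^{d-1}|\gamma|^2 .
\]
Since $\nabla g=0$ on $W_z\setminus K$, and $\alpha=1$ wherever
$\nabla\phi_z\neq0$, we also have
\[
\norm{g}^2_{A,K}\leq C(\kappa h^{d-1}+h^{d-3})|\gamma|^2,\qquad
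\norm{g}^2_{A,D\setminus K}\leq Ch^{d-3}|\gamma|^2 .
\]
Let $\kappa$ be a sufficiently large multiple of $h^{-2}$. Then
$\norm{g}_{A,D\setminus K}\leq\frac12\norm{u}_{A,D}$ and
$\norm{g}_{A,K}\leq C\norm{u}_{A,D}$. From
\[
\norm{u}^2_{A,D}=a(u,g)
\leq\norm{u}_{A,K}\norm{g}_{A,K}+\norm{u}_{A,D}\norm{g}_{A,D\setminus K}
\]
we conclude that $\norm{u}_{A,K}\geq c\norm{u}_{A,D}$. These functions $u$ form a
space of dimension at least $ch^{1-d}\geq cT^{d-1}$.
\end{proof}

For bounded $p\geq2$ the wires are chains of balls with one common conductivity.
Hence, the order $|\log\eps|^2+r^{2/3}$ of the dimension in
Theorem~\ref{thm:width} is attained among the three-dimensional test coefficients
of~\cite{Be14}. In those experiments $\eps=10^{-3}$ and $r\leq1000$, so that
$r^{1/3}$ is at most comparable with $|\log\eps|$. For moderate overlap, the
absence of growth reported there is consistent with \eqref{eq:main}.

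Our estimates concern the continuous problem; the inverse of a finite element
matrix is not treated. We also leave open whether the factor $\log(2p)$, which
stems only from the zone theorem, can be removed.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:hyp}]
By scaling, the ball is the unit ball. By density, $u$ may be assumed smooth
in~$U$. Let $V:=\Phi(U)$ and $t(y):=\sqrt{1-|y|^2}$. The map
$x\mapsto(y,t(y))$, $y=\Phi(x)$, is the inverse stereographic projection onto the
upper unit hemisphere. It is conformal with factor $2/(1+|x|^2)\in[1,2]$.

We regard $u$ as a function on the image of $U$, parametrized by $y\in V$. This
image has the surface measure $\ud\mu=\ud y/t(y)$ and diameter
$\Delta\leq2\diam U$. With the tangential gradient $\nabla_S$, it suffices to
prove that
\begin{equation}\label{eq:goal}
\int_V\int_V|u(y)-u(y')|^2\ud\mu(y')\ud\mu(y)
\leq C\Delta^2\mu(V)\int_V|\nabla_Su|^2\ud\mu .
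\end{equation}

For $y\in V$ and a unit vector $\omega\in\R^d$, let $J=J(y,\omega)$ be the chord
of the convex set $V$ through $y$ in the direction $\omega$. Denote its length by
$|J|$. In a suitable arc length coordinate $s$ on $J$ we have
$t=\sqrt{\varrho^2-s^2}$. So $J$ lifts to an arc of a semicircle of radius
$\varrho$, on which $\ud\vartheta:=\ud s/t$ measures the angle. Put
$\Theta:=\vartheta(J)$. The arc has length $\varrho\Theta\leq\pi\Delta/2$.

Polar coordinates about $y$ give, for $f\geq0$,
\begin{equation}\label{eq:polar}
\int_Vf\ud\mu
=\frac12\int_{|\omega|=1}\int_Jf(y')\,|y'-y|^{d-1}\ud\vartheta(y')\ud\omega .
\end{equation}
For $y'\in J$, integration along the arc shows that
$|u(y)-u(y')|^2\leq\varrho^2\Theta\int_J|\nabla_Su|^2\ud\vartheta$. Thus
\[
\int_J|u(y)-u(y')|^2|y'-y|^{d-1}\ud\vartheta(y')
\leq\frac{\pi^2}{4}\Delta^2|J|^{d-1}\int_J|\nabla_Su|^2\ud\vartheta .
\]
The right-hand side depends only on the chord. For fixed $\omega$, the measure
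$\mu$ is obtained by integrating $\vartheta$ over the parallel chords with
respect to Lebesgue measure on $\omega^\perp$. Integrating in $y$ and using
\eqref{eq:polar}, we find that the left-hand side of \eqref{eq:goal} is at most
\begin{equation}\label{eq:mid}
\frac{\pi^2}{4}\Delta^2\int_V|\nabla_Su(y)|^2
\Bigl(\frac12\int_{|\omega|=1}|J|^{d-1}\Theta\ud\omega\Bigr)\ud\mu(y).
\end{equation}

It remains to bound the bracket by $C\mu(V)$. Let $t_J:=\sup_Jt$. The function
$t^2$ is concave and non-negative on $J$. Hence, $t^2\geq t_J^2\,\sigma/|J|$,
where $\sigma$ denotes the distance to the nearer end of $J$. It follows that
\[
\Theta\leq\frac{2|J|^{1/2}}{t_J}\int_0^{|J|/2}\sigma^{-1/2}\ud\sigma
\leq\frac{3|J|}{t_J}.
\]
Each quarter of $J$ therefore has $\vartheta$-measure at least
$|J|/(4t_J)\geq\Theta/12$. One of the two outer quarters has distance at least
$|J|/4$ from $y$, so that
\[
|J|^{d-1}\Theta\leq12\cdot4^{d-1}\int_J|y'-y|^{d-1}\ud\vartheta(y').
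\]
By \eqref{eq:polar} with $f=1$, the bracket in \eqref{eq:mid} is at most
$12\cdot4^{d-1}\mu(V)$. This proves \eqref{eq:goal}.
\end{proof}

\end{document}
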